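# Monotonicity in Two-armed Bandits with Delayed Responses: A Proof by Thinning

Claude

*Autonomous unpublished manuscript*

## Summary

Eick showed that the value of a two-armed bandit with delayed geometric responses is continuous in the prior numbers of successes and failures, nondecreasing in the former and nonincreasing in the latter. This paper gives a direct proof. An experimenter with the more favorable prior records some surviving patients as dead, at a rate which makes the record an exact simulation of a trial with the less favorable prior. Any strategy for that trial can be run on the record, and every patient lives at least as long as the record says. The argument treats all horizons at once. It also gives monotonicity in the size of the information bank and in the mean of the known arm.

## 1. Introduction

Suppose that one patient enters a clinical trial at each of the times 0, 1, 2, … and must be given one of two treatments, x or y. The mean lifetime under y is known, while that under x has to be learned. Earlier patients may still be alive when a decision is due, so the available lifetimes are censored. The value of the trial is the largest expected discounted sum of lifetimes that can be achieved. Better prior evidence about x ought to raise the value. The difficulty is that it also changes what the experimenter will see, and hence what a given strategy will do.

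This model is due to Eick (1985, 1988). References to his numbered results are to the 1985 report, whose main result is Theorem 6.7. He proves it by dynamic programming and induction on the horizon. For monotonicity in the prior when responses are immediate, see Berry and Fristedt (1979, 1985) and the inductive proof of Yu (2011, Proposition 2). Lovejoy (1987) gives related results for partially observed Markov decision processes.

The proof below combines two older ideas. The first is to degrade one's observations in order to imitate another experimenter. This goes back to Blackwell (1953), and Yao (2006, Lemma 1) applies it to normal bandits. Eick suggests a form of it, ignoring surplus patients, as the reason for his Theorem 4.3. The second is to couple two Bayesian Bernoulli sequences one observation at a time so that their posteriors stay ordered, as in Sellke and Slivkins (2020, Appendix A). What is added here is that the experimenter can carry out such a coupling on censored lifetimes during the trial, and that its only effect is to shorten them.

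### 1.1. Distributional Assumptions

Given $\theta\in(0,1)$, a living patient treated with x survives the next period with probability $\theta$, independently across patients and periods. The outcome is seen at the end of the period. The lifetime $X_j$ that patient $j$ would have under x is the number of periods survived, so $E[X_j\mid\theta]=\theta/(1-\theta)$. The parameter $\theta$ has a prior distribution under which $E[X_j]<\infty$.

Lifetimes under y carry no information about $\theta$, and only their mean $\kappa\ge0$ matters. As Eick notes, they may be taken equal to $\kappa$.

### 1.2. Summary of Results

Section 2 defines the value. Section 3 defines the priors $(s,f)\mu$ and proves the only lemma needed, that their means are ordered. Theorem 4.1 shows that the value is nondecreasing in $s$, $p$ and $\kappa$ and nonincreasing in $f$. Theorem 4.2 shows that it is continuous in $(s,f)$. Together they contain Eick's Theorem 6.7, his Theorem 4.3, and the monotonicity assertion of his Theorem 4.2. No result from the bandit literature is used.

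## 2. Notation

### 2.1. The State Space

A state $(\nu,p;\kappa;A)$ specifies the distribution $\nu$ of $\theta$, the number $p$ of living patients already treated with x, the known mean $\kappa$, and the discount sequence $A=(\alpha_1,\alpha_2,\dots)$. The $p$ patients form the *information bank*. They are observed, but contribute no further payoff.

The $\alpha_j$ are nonnegative and $\gamma=\sum_j\alpha_j<\infty$. A finite trial is represented by weights that are eventually zero, so observation always continues indefinitely.

### 2.2. Strategies and the Value

A strategy $\tau$ selects each treatment as a function of the history observed so far. Let $Z_j$ be the lifetime of the patient treated at time $j-1$. The worth of $\tau$ and the value of the bandit are

$$W(\tau)=E_\tau\Big[\sum_j\alpha_jZ_j\Big],\qquad V(\nu,p;\kappa;A)=\sup_\tau W(\tau).$$

A strategy that also tosses coins has worth at most $V$. Indeed, the coins can be generated from an independent sequence of uniform variables, and conditioning on that sequence leaves an ordinary strategy.

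**Remark.** Eick's formal definition makes a strategy a function of the current state. This gives the same value, for the usual reason. By conditioning on the first period, $V$ is the maximum over the two arms of the expected payoff from the first patient plus the expected value of the next state. Choose a maximizing arm in every state. Iterating $n$ times shows that this rule has worth at least $V-(\kappa+E[X_1])\sum_{j>n}\alpha_j$ for every $n$, so it attains $V$. This remark serves only to reconcile the definitions.

## 3. Prior Distributions

Fix a nonzero measure $\mu$ on $(0,1)$, not necessarily finite. For real $s$ and $f$ put

$$b(s,f)=\int\theta^s(1-\theta)^f\,d\mu(\theta),\qquad \Omega=\{(s,f):b(s,f-1)<\infty\}.$$

For $(s,f)\in\Omega$, let $(s,f)\mu$ be the distribution with density $\theta^s(1-\theta)^f/b(s,f)$ relative to $\mu$. Since $1/(1-\theta)=1+\theta/(1-\theta)$, the set $\Omega$ consists of exactly those pairs for which this distribution exists and gives a finite mean lifetime. It is Eick's consideration region. Increasing $s$ or $f$ keeps a pair in $\Omega$.

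Let $q(s,f)\in(0,1)$ be the mean of $(s,f)\mu$. This is the probability of surviving one period on x. Successes raise it and failures lower it.

**Lemma 3.1.** *If $(s,f),(s',f')\in\Omega$, $s\le s'$ and $f\ge f'$, then $q(s,f)\le q(s',f')$.*

*Proof.* The density $h$ of $(s',f')\mu$ relative to $(s,f)\mu$ is proportional to $\theta^{s'-s}(1-\theta)^{f'-f}$, so it is nondecreasing. With $c=q(s,f)$ and expectations taken under $(s,f)\mu$,

$$q(s',f')-c=E[(\theta-c)h(\theta)]=E[(\theta-c)(h(\theta)-h(c))]\ge0.\qquad\square$$

## 4. Properties of the Value Function

### 4.1. Monotonicity

The main result compares a favorable state with an unfavorable one. The idea is that survivals occurring with probability $Q'$ can be made to appear with any smaller probability $Q$, by acknowledging each of them only with probability $Q/Q'$.

**Theorem 4.1.** *Let $(s,f),(s',f')\in\Omega$, and suppose $s\le s'$, $f\ge f'$, $p\le p'$ and $\kappa\le\kappa'$. Then for every $A$,*

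$$V((s,f)\mu,p;\kappa;A)\le V((s',f')\mu,p';\kappa';A).$$

*Proof.* Let $\tau$ be any strategy for the unprimed trial. Conduct the primed trial as follows, keeping a *register*. Initially the register lists $p$ of the $p'$ bank patients as alive. Assign each treatment as $\tau$ would if the register were the true history, and add each patient given x to the list.

At the end of each period, examine the patients listed as alive, one at a time in order of entry. Before any given examination, let $S$ and $F$ count the survivals and deaths *recorded* at all earlier examinations. Let $S'$ and $F'$ count the *true* survivals and deaths at those same examinations. Put

$$Q=q(s+S,f+F),\qquad Q'=q(s'+S',f'+F').$$

The rule for the register is this.

> If the patient survived the period, toss a coin and record a survival with probability $Q/Q'$. In all other cases record a death, and never examine that patient again.

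Every recorded survival is a true one. Hence $S\le S'$ and $F\ge F'$ before each examination, and $Q/Q'\le1$ by Lemma 3.1. The procedure is therefore a well-defined randomized strategy for the primed trial.

To find the distribution of the register, condition on the true and recorded outcomes of all earlier examinations. These determine which patient and period are examined next, and that pair has not been examined before. Given $\theta$, the probability of these outcomes is $\theta^{S'}(1-\theta)^{F'}$ times coin probabilities that do not involve $\theta$. By Bayes' theorem the conditional distribution of $\theta$ is $(s'+S',f'+F')\mu$. The next examination thus finds a survival with probability $Q'$, and records one with probability

$$Q'\cdot\frac{Q}{Q'}=Q=q(s+S,f+F).$$

This depends only on the register, so it is also the conditional probability given the register alone. It is exactly the probability of the next survival in the unprimed trial, after $S$ survivals and $F$ deaths have been read in the same order. Treatments follow $\tau$ in both cases. So the register has the same distribution as the history of the unprimed trial under $\tau$.

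Let $Z'_j$ be the true lifetime of patient $j$. Let $Z_j$ be the number of survivals recorded for that patient if the treatment was x, and $\kappa$ if it was y. Then $Z_j\le Z'_j$ always, and so

$$W(\tau)=E\Big[\sum_j\alpha_jZ_j\Big]\le E\Big[\sum_j\alpha_jZ'_j\Big]\le V((s',f')\mu,p';\kappa';A).$$

Take the supremum over $\tau$. $\square$

### 4.2. Continuity

Continuity holds because, given $\theta$, the worths of all strategies obey a single bound. The proof includes any boundary points that belong to $\Omega$.

**Theorem 4.2.** *For all $p$, $\kappa$ and $A$, the function $v(s,f)=V((s,f)\mu,p;\kappa;A)$ is continuous on $\Omega$.*

*Proof.* The conditional worth $w_\tau(\theta)=E_\tau[\sum_j\alpha_jZ_j\mid\theta]$ does not depend on the prior. Since $Z_j\le\kappa+X_j$, it satisfies $0\le(1-\theta)w_\tau(\theta)\le\gamma(\kappa+1)$.

Let $(s_n,f_n)\to(s_0,f_0)$ in $\Omega$, and put $g_n(\theta)=\theta^{s_n}(1-\theta)^{f_n-1}$ for $n\ge0$. Then

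$$v(s_n,f_n)=\frac{\sup_\tau\int(1-\theta)\,w_\tau\,g_n\,d\mu}{\int(1-\theta)\,g_n\,d\mu}.$$

By the bound on $w_\tau$, it suffices to show that $\int|g_n-g_0|\,d\mu\to0$.

The compact sets $\{s_n:n\ge0\}$ and $\{f_n:n\ge0\}$ have least elements $s_i$ and $f_k$. Every $g_n$ is at most $\theta^{s_i}(1-\theta)^{f_k-1}$. This function is $\mu$-integrable, being at most a constant multiple of $g_i$ on $(0,\frac12]$ and of $g_k$ on $(\frac12,1)$. Dominated convergence completes the proof. $\square$

## 5. Discussion

Theorem 4.1 with $p=p'$ and $\kappa=\kappa'$, together with Theorem 4.2, is Eick's Theorem 6.7. It holds for real $s$ and $f$ throughout $\Omega$, for every bank size and for every summable discount sequence. His assumption that $\mu$ is not a one-point measure is not needed.

The original proof passes through a differentiation formula, stochastic monotonicity of $\theta$, of the lifetimes and of the bank size (his results 6.2–6.4 and 6.6), an induction on the horizon, and a truncation bound for infinite horizons. Because a survival changes the bank as well as the posterior, the inductive step also requires monotonicity in $p$, whose proof the report omits. Here these steps are replaced by one comparison of means and the inequality $Z_j\le Z'_j$. The bank needs no separate treatment, since patients absent from the register are ignored.

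The construction gives somewhat more. The imitating strategy makes the same first selection as $\tau$, so both proofs apply unchanged to the values $V^{(x)}$ and $V^{(y)}$ for which the first treatment is prescribed. Also, since lifetimes are compared patient by patient, Theorem 4.1 remains true when the discounted sum is replaced by any nonnegative measurable function that is nondecreasing in each lifetime, with lifetimes under y taken to be constant.
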